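# Square-Root and Cube-Root Laws for Collaborative Model Evaluation with Discrete Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative evaluation runs each of $M$ new models on a fraction of a benchmark and uses imputed scores as control variates. CollabEval (Fisch et al., 2026) chooses the observed entries independently of the scores. We determine how much can be gained by lifting this restriction. We assume finitely many score values and equal evaluation costs, fix $M$, and let the number of prompts grow. A method has *saving* $1/p$ if it meets a given tolerance on the mean squared error, averaged over models, with labeled fraction $p$.

If any adaptive method has saving $G$, then independent sampling with a suitable completion has saving $\Omega(G^{1/3})$. A universal random mask, in which the number of models per prompt follows a power law, has saving $\Omega(G^{1/2})$. These bounds hold for every score distribution, with constants depending only on the tolerance and the number of score values. Both exponents are optimal, and no bounded number of adaptive rounds per prompt improves the exponent $1/2$. For binary scores at one fixed tolerance, we characterize up to constant factors all possible combinations of savings under paired, independent, exchangeable and adaptive sampling. The results are information-theoretic: the completions need not be efficiently computable.

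## 1 Introduction

Related models tend to succeed and fail on the same prompts, so much of a full evaluation is redundant. CollabEval [1] exploits this redundancy. It observes a random part of the model-by-prompt score matrix, imputes the rest, and corrects the imputation with prediction-powered inference. It offers two observation masks, *independent* (IID) and *paired*, and its theory covers completions whose limit depends only on historical *anchor* models.

This leaves three ways to do better. The completion could use the other new models' scores, the mask could have a different distribution, or the evaluator could look at some scores on a prompt before choosing which model to run next. The last option appears the strongest, since in other query problems adaptivity can reduce the number of queries exponentially.

In this work, we quantify all three. The main observation is that an efficient evaluator is also a compression scheme. Repeating an unbiased evaluator on one prompt gives an accurate description of *all* the models' scores in a few symbols. A score vector with a short description can be completed from a few *random* entries. Hence any structure that helps an adaptive evaluator must also help a random mask.

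> **Summary of main contributions.** Consider binary scores, fixed $M$ and $N\to\infty$ prompts. Require the average mean squared error (MSE) to exceed that of full evaluation by at most $1/(4N)$. The smallest sufficient labeled fractions under adaptive, exchangeable, IID and paired sampling satisfy
> $$p_{\rm ad}\le p_{\rm sym}\le p_{\rm iid}\le p_{\rm pair},\qquad p_{\rm iid}^3\le 6\,p_{\rm ad},\qquad p_{\rm sym}^2\le 900\,p_{\rm ad},\qquad p_{\rm iid}^2\le 8\,p_{\rm sym}.$$
> Up to constant factors, **there are no other constraints** that hold for all $M$. The estimators covered by the theory of CollabEval need fraction at least $p_{\rm pair}$ under either of its masks. That fraction can stay constant while the other three tend to zero.

## 2 Related work

CollabEval builds on prediction-powered inference and its cross-fitted version [2, 3]. Several recent methods also optimize which scores to collect. MultiPPI [4] finds the minimax non-adaptive allocation for one linear functional when the covariance is known. Active inference [5] and its multi-predictor extension [6] choose queries using covariates. Factorized Active Querying [7] chooses prompts using historical data and one target's earlier scores. Each optimizes within a family of designs. Our bounds compare whole families, including methods that react to other targets' scores on the same prompt. To our knowledge, no such comparison for every score distribution was known.

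The closest results on adaptivity come from two other fields. Heinrich [8] showed that adaptivity gives polynomial gains in approximating the row means of a matrix, in the worst case over certain norm balls. Chakraborty et al. [9] test distributions over long binary strings by coordinate queries. They find at most a quadratic gap in query counts for index-invariant properties and an exponential gap in general. Our laws relate *savings* rather than query counts, and they need no invariance.

Our tools are classical. The estimators use augmented inverse probability weighting [10] and randomized telescoping [11]. The compression step combines Occam's razor [12] with Vovk's forecaster [13, 14], and counting answer strings to limit active learning goes back at least to [15]. The reduction to one prompt uses the van Trees inequality [16], in the spirit of efficiency bounds for sequential experiments [17, 18]. The examples borrow from pointer chasing [19] and from secret sharing based on graph connectivity [20].

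## 3 Background

A random prompt yields $Z=(X,S)\sim P$. Here $X$ collects the anchor scores, which are free and fully observed, and $S$ collects the scores of the $M$ targets. We see $N$ independent prompts and estimate $\theta=\mathbb E S$. Throughout,
$$\|x\|^2=\frac1M\sum_{i=1}^M x_i^2,\qquad \sigma^2=\mathbb E\|S-\theta\|^2,\qquad v=\mathbb E\|S-\mathbb E[S\mid X]\|^2 .$$
Full evaluation has average MSE $\sigma^2/N$.

Assumption A.1 of [1] requires the prediction for target $i$ to converge to a function $h_i(X)$. At labeled fraction $p$ and tuning weight $\lambda_i$, Theorem A.2 of [1] then gives the asymptotic variance
$$\operatorname{Var}(S_i)+(1/p-1)\operatorname{Var}\big(S_i-\lambda_ih_i(X)\big).$$
Its average over targets is at least $\sigma^2+(1/p-1)v$. So under either mask, reaching $\sigma^2+\varepsilon$ requires
$$p\ge v/(v+\varepsilon).\tag{1}$$

## 4 Competing with adaptive evaluation via random masks

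We begin with an example, then define the setting and two estimators. Formal statements are in Appendix A and proofs are in Appendix B.

### 4.1 A motivating example

Suppose the targets form $g$ large families. On each prompt, one random family answers by coin flips and the others copy the anchor. A few additional targets reveal which family is unreliable.

Even a perfect completion leaves residual variance of order $1/g$, so a random mask needs $p$ of order $1/g$. An adaptive evaluator can first identify the unreliable family and then run only that family, on a $1/g$ share of the prompts. Its labeled fraction is of order $1/g^2$. Adaptivity has squared the saving. We will show that, against the right random mask, it can never do more.

### 4.2 Setting

Target scores lie in a set of $Q\ge2$ values in $[0,1]$, and $X$ takes finitely many values. A *procedure* sees all anchor scores, uses an independent random seed, queries target entries at unit cost, and outputs an estimate. Each prompt is a column of the score matrix. We consider the following classes.

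- **Paired** (pair). The mask is independent of the data. Each column is fully observed with a common probability and is otherwise unobserved.
- **Independent** (iid). The mask is independent of the data. Within each column, entries are observed independently, all with one common probability.
- **Exchangeable** (sym). The mask is independent of the data. Its law in each column is invariant under permutations of the targets.
- **$R$ rounds.** With the seed and the other columns fixed, the queries to a column form at most $R$ batches. Each batch is determined by that column's anchor scores and the answers to earlier batches.
- **Adaptive** (ad). There is no restriction.

The class $R=1$ already contains masks tailored to $P$ and to the anchors. It also contains any single-model active method run separately on each target.

A *rule* is a procedure for one prompt whose output $\hat S$ is bounded and satisfies $\mathbb E[\hat S\mid Z]=S$ almost surely. Its *fraction* is its expected number of queries divided by $M$. Its *excess* is $\mathbb E\|\hat S-S\|^2$. Averaging a rule with excess $\varepsilon$ over $N$ prompts gives MSE $(\sigma^2+\varepsilon)/N$. For a class $\mathcal D$ and $\varepsilon>0$, define
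$$p_{\mathcal D}(\varepsilon)=\inf\{\text{fraction of a rule in }\mathcal D\text{ with excess at most }\varepsilon\}.$$

Rules may depend on $P$. Restricting attention to them loses nothing: $p_{\mathcal D}(\varepsilon)$ is also a local asymptotic lower bound for all procedures in the class, including biased ones and ones that learn across prompts (Proposition A.2). For binary scores with accuracy $1/2$, the tolerance $\varepsilon=1/4$ means at most twice the MSE of full evaluation.

### 4.3 Two estimators

**IID rule.** Draw independent $\Omega_i\sim\text{Bernoulli}(p)$ and observe $S_i$ when $\Omega_i=1$. Let $\hat Y_i$ be the conditional mean of $S_i$ given $X$ and the *other* observed entries of the column. Output
$$\hat S_i=\hat Y_i+\frac{\Omega_i}{p}(S_i-\hat Y_i).\tag{2}$$
This is a control variate estimator like that of CollabEval. The essential difference is that it holds out one entry, whereas CollabEval holds out all target entries of the prompt.

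**Power-law rule.** Put the targets in a uniformly random order. Run the first $K$, where $K\in\{0,\dots,M\}$ is drawn independently with
$$\Pr(K\ge k)=w_k:=\min\Big\{1,\ \frac p4\Big(\frac Mk\Big)^{3/4}\Big\},\qquad 1\le k\le M.$$
Let $\mu_k$ be the conditional mean of $S$ given $X$, the order and the first $k$ scores, so that $\mu_M=S$. Output
$$\hat S=\mu_0+\sum_{k=1}^{K}\frac{\mu_k-\mu_{k-1}}{w_k}.\tag{3}$$
This mask depends only on $M$ and $p$. Lightly observed prompts measure what the models share, and rare, heavily observed prompts correct what remains.

### 4.4 Guarantees

**Theorem 1 (Root laws: Informal).** *Fix the tolerance $\varepsilon$ and the number $Q$ of score values. For every $M$ and $P$, if an adaptive rule meets the tolerance with fraction $q$, then rule (2) meets it with fraction $O(q^{1/3})$ and rule (3) meets it with fraction $O(q^{1/2})$.*

The formal statement is Theorem A.3. When $P$ is unknown, cross-fitting attains the same asymptotic variance, with exact unbiasedness and asymptotically valid confidence intervals (Proposition A.4). A version for pairwise differences is Corollary A.5.

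## 5 Lower bounds

To show that Theorem 1 is sharp, we split the targets into four groups that deviate from one anchor in different ways. Take $1\ge a\ge b\ge c\ge d>0$ and $M$ large. The table gives the order of a labeled fraction that suffices for each group. We prove that the bold entries are also necessary, whatever the estimator.

| Deviation from the anchor | Paired | IID | Exchangeable | Adaptive |
|---|---|---|---|---|
| One shared bit | $\boldsymbol a$ | $o(1)$ | $o(1)$ | $o(1)$ |
| Parities on the edges of cliques | $b$ | $\boldsymbol b$ | $b^2$ | $b^3$ |
| One unreliable family per prompt | $c$ | $c$ | $\boldsymbol c$ | $c^2$ |
| Rare independent flips | $d$ | $d$ | $d$ | $\boldsymbol d$ |

**All combinations occur.** If $b^2\le c$, $c^2\le d$ and $b^3\le d$, the bold entry dominates each column. The four fractions are then of order $(a,b,c,d)$ (Theorem A.6). These three conditions match the three inequalities of Theorem A.3.

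**Why IID sampling loses more.** A clique becomes predictable only when the sampling rate passes a percolation threshold. An exchangeable mask can pass that threshold on a few prompts. An IID mask must pay for it on all of them.

**A few rounds do not suffice.** Two rounds resolve the example of Section 4.1. If each unreliable family instead points to the next one, $R$ rounds need fraction at least $\sqrt{p_{\rm ad}}/R$, up to logarithmic factors (Theorem A.7).

## 6 Conclusion

For discrete scores, the best saving from IID sampling limits the saving of every other method to the order of its cube. The power-law mask reduces this cube to a square, which is the best exponent available with boundedly many rounds.

These results concern average MSE, not the worst single model. Our examples are synthetic, and we do not claim that low-rank completion attains the upper bounds. How many prompts are needed to learn a good enough completion on real benchmarks remains open.

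## A Theoretical results

All statements use the setting of Section 4.2.

### A.1 The optimal fractions

**Proposition A.1.** *For all $\varepsilon>0$ and $R\ge1$,*
$$p_{\rm ad}\le p_R\le p_1\le p_{\rm sym}\le p_{\rm iid}\le p_{\rm pair}=\frac{v}{v+\varepsilon}.$$

Thus the bound (1) equals $p_{\rm pair}$.

Let $\mathcal H$ be the finite-dimensional space of mean-zero functions in $L^2(P)$, with inner product $\langle\cdot,\cdot\rangle$. For small $h\in\mathcal H$, let $P_h=(1+h)P$ and let $\theta_h$ be the mean of $S$ under $P_h$.

**Proposition A.2 (Reduction to one prompt).** *Consider a sequence of procedures in class $\mathcal D$ on $N\to\infty$ prompts. Suppose that for every $r>0$, uniformly over $\langle h,h\rangle\le r^2/N$,*
$$\mathbb E_h[\#\text{queries}]\le(p+o(1))MN,\qquad N\,\mathbb E_h\|\hat\theta-\theta_h\|^2\le\sigma^2+\varepsilon+o(1).$$
*Then $p\ge p_{\mathcal D}(\varepsilon)$.*

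Conversely, averaging a suitable rule meets these conditions for any $p>p_{\mathcal D}(\varepsilon)$.

### A.2 Upper bounds

**Theorem A.3 (Root laws: Formal).** *Let $\gamma=p_{\rm ad}(\varepsilon)\ln(Q)/\varepsilon$ and $p\in(0,1]$.*

*(a) If $p^3\ge2\gamma$, rule (2) has excess at most $\varepsilon$. Hence $p_{\rm iid}(\varepsilon)^3\le2\gamma$.*

*(b) Rule (3) has fraction at most $p$. If $p\ge18\sqrt\gamma$, it has excess at most $\varepsilon$. Hence $p_{\rm sym}(\varepsilon)^2\le324\gamma$.*

*(c) $p_{\rm iid}(\varepsilon)^2\le\max\{8,1/(2\varepsilon)\}\,p_{\rm sym}(\varepsilon)$.*

Setting $Q=2$ and $\varepsilon=1/4$ gives the inequalities in the introduction.

When $P$ is unknown, draw masks independently across prompts and split the prompts into two halves. In each half, compute the conditional means in (2) or (3) under the empirical law of the fully observed columns of the other half. If a conditioning event is empty, copy the entries conditioned on and predict zero elsewhere. Let $\hat\theta$ be the average of the $N$ outputs.

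**Proposition A.4 (Unknown distribution).** *This $\hat\theta$ is exactly unbiased. For fixed $M$, $P$ and $p$, it satisfies $\sqrt N(\hat\theta-\theta)\to\mathcal N(0,\operatorname{Cov}\hat S)$ in distribution, with convergence of second moments, where $\hat S$ is the rule that knows $P$. The sample covariance of the outputs is consistent. Hence Wald intervals for means and differences are asymptotically valid whenever their limiting variance is positive.*

For an output with error $e=\hat S-S$, define the *pairwise excess* as $M^{-2}\sum_{i,j}\mathbb E(e_i-e_j)^2$.

**Corollary A.5 (Differences).** *Suppose a one-prompt adaptive procedure with bounded output has fraction $q$, is unbiased given $Z$ for every $S_i-S_j$, and has pairwise excess at most $\varepsilon$. Put $\gamma=(q+1/M)\ln(Q)/\varepsilon$. Under the conditions on $p$ in Theorem A.3(a) and (b) respectively, rules (2) and (3) have pairwise excess at most $2\varepsilon$.*

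### A.3 Lower bounds

In the next two theorems, $\varepsilon=1/4$, scores are binary, there is one anchor, and every model has accuracy $1/2$.

**Theorem A.6 (All combinations occur).** *Let $1\ge a\ge b\ge c\ge d>0$ satisfy $b^2\le c$, $c^2\le d$ and $b^3\le d$. For every sufficiently large $M$ divisible by $4$, there is a distribution $P$ for which*
$$\frac{p_{\rm pair}}a,\quad\frac{p_{\rm iid}}b,\quad\frac{p_{\rm sym}}c,\quad\frac{p_1}c,\quad\frac{p_{\rm ad}}d$$
*all lie in $[1/256,\,256]$.*

Any positive quadruple that obeys the inequalities in the introduction satisfies these hypotheses after division by $900$. So the characterization is complete up to constants. The choice $(b,c,d)=(b,b^2,b^3)$ shows that parts (a) and (c) of Theorem A.3 are sharp, and the choice $(c,c,c^2)$ does so for part (b).

**Theorem A.7 (Few rounds).** *For every integer $H\ge3$, with $\Lambda=2^H$ and $M=\Lambda^2(H+1)$, there is a distribution $P$ with $p_{\rm ad}\le4/\Lambda^2$ such that, for all $R\ge1$,*
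$$p_R\ \ge\ \frac1{8R\Lambda(H+1)^2}\ \ge\ \frac{\sqrt{p_{\rm ad}}}{16R\log_2^2(1/p_{\rm ad})}.$$

Finally, the factor $\ln Q$ cannot be improved in order, so no such laws hold uniformly for real-valued scores.

**Proposition A.8 (Discreteness is needed).** *For $\varepsilon=1/4$ and every $Q=2^\ell$ with $\ell\ge1$, there is a distribution with $p_{\rm ad}\le1/(\ell+1)$ and $p_{\rm sym}\ge1/8$.*

## B Proofs

### B.1 Proof of Proposition A.1

Consider a paired rule with fraction $p\in(0,1)$. Let $g(X)$ be its mean output when it observes nothing. By unbiasedness, its mean output when it observes $S$ is $(S-(1-p)g(X))/p$. By Jensen's inequality, its excess is at least
$$(1/p-1)\,\mathbb E\|S-g(X)\|^2\ge(1/p-1)v.$$
Formula (2) with $\hat Y=\mathbb E[S\mid X]$ attains this value under both the paired and the IID mask. Fraction zero is possible only if $v=0$. This proves $p_{\rm iid}\le p_{\rm pair}=v/(v+\varepsilon)$. The other inequalities are inclusions of classes. ∎

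### B.2 Proof of Proposition A.2

We first compute the Fisher information of a procedure and then turn it into a rule.

A *plan* $\tau$ is a deterministic strategy for querying one column, without repeats, after seeing $X$. There are finitely many plans. Each one partitions the values of $Z$ into cells according to what it observes. Let $\Pi_\tau$ denote conditional expectation under $P$ given the cell, which is an orthogonal projection on $\mathcal H$. For a distribution $\nu$ on plans, put $A_\nu=\sum_\tau\nu(\tau)\Pi_\tau$. In each class, the admissible $\nu$ form a compact set.

**Information.** Let $C_j$ be the set of values of $Z_j$ consistent with the final observations of column $j$. Given the seed, the transcript has probability $\prod_jP_h(C_j)$. Its score in direction $g\in\mathcal H$ is therefore
$$\sum_{j=1}^N\mathbb E_h\Big[\frac{g}{1+h}\,\Big|\,C_j\Big].$$
Reveal $X_1,\dots,X_N$ and then the queried entries, one at a time. The $j$th term is the final value of a mean-zero martingale that moves only when something in column $j$ is revealed. No two of these martingales move at the same step, so the terms are uncorrelated.

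With the seed and the other columns fixed, $C_j$ is the cell of $Z_j$ under a plan $\tau_j$ that is independent of $Z_j$. As $h\to0$, the conditional second moment of the $j$th term tends to $\langle g,\Pi_{\tau_j}g\rangle$, uniformly over plans.

Give $h$ a fixed smooth, rotation-invariant prior with finite information on the unit ball, rescaled to radius $r/\sqrt N$. Its information is $\kappa N/r^2$ times the identity, for a constant $\kappa$. Let $\nu_{N,r}$ be the law of $\tau_j$, averaged over $j$ and over the prior. This law is admissible for $\mathcal D$ and has fraction at most $p+o(1)$ under $P$. The prior-averaged information of the transcript is $N(A_{\nu_{N,r}}+o(1))$.

**Risk.** Put $f_i=S_i-\theta_i$, so that $\theta_{h,i}=\theta_i+\langle f_i,h\rangle$. The van Trees inequality [16] bounds the Bayes MSE of this functional below by $\langle f_i,J^{-1}f_i\rangle$, where $J$ is the averaged information plus the prior information. Also, for every $g$,
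$$N\langle f_i,J^{-1}f_i\rangle\ge2\langle f_i,g\rangle-\langle g,Jg\rangle/N.$$
Take a subsequential limit of $\nu_{N,r}$ as $N\to\infty$, and then another as $r\to\infty$. We obtain an admissible $\nu$ with fraction at most $p$ such that
$$\frac1M\sum_i\big(2\langle f_i,g_i\rangle-\langle g_i,A_\nu g_i\rangle\big)\le\sigma^2+\varepsilon\qquad\text{for all }g_1,\dots,g_M\in\mathcal H.$$

**The rule.** Since the left side is bounded, each $f_i$ is orthogonal to the kernel of $A_\nu$. Choose $g_i$ with $A_\nu g_i=f_i$. Draw $\tau\sim\nu$ and output $\hat S_i=\theta_i+(\Pi_\tau g_i)(Z)$. Then $\mathbb E[\hat S_i\mid Z]=S_i$, and
$$\mathbb E\|\hat S-\theta\|^2=\frac1M\sum_i\langle g_i,A_\nu g_i\rangle\le\sigma^2+\varepsilon.$$
The left side equals $\sigma^2$ plus the excess, so the excess is at most $\varepsilon$. ∎

### B.3 Proof of Theorem A.3

Let $\pi$ be an independent uniform permutation of the targets. Define
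$$m_k=\mathbb E\operatorname{Var}\big(S_{\pi(k+1)}\mid X,\pi,S_{\pi(1)},\dots,S_{\pi(k)}\big),\qquad\rho_k=\mathbb E\|S-\mu_k\|^2.$$
Then $\rho_k=(1-k/M)m_k$ for $k<M$. The sequence $\rho_k$ is nonincreasing, with $\rho_0\le1/4$ and $\rho_M=0$.

We use the following result [13, 14]. Suppose finitely many experts make predictions in $[0,1]$ and have positive weights summing to at most one. Then there is an online forecaster whose total squared error, on any outcome sequence in $[0,1]$, exceeds that of each expert by at most $\frac12\ln(1/\text{weight})$.

**Lemma B.1 (Evaluation implies completion).** *For all integers $t\ge1$ and $0\le k<M$,*
$$m_k\le\varepsilon\Big(\frac1t+\frac{t\gamma M}{2(k+1)}\Big).$$

*Proof.* Take a rule with fraction $q$ and excess at most $\varepsilon$. Run it $t$ times on the same column with independent seeds. Let $W$ be the concatenated string of answers, and let $y^W$ be the average of the $t$ outputs, clipped to $[0,1]^M$. Given $Z$, the outputs are independent and unbiased. Hence
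$$\mathbb E|W|=tqM,\qquad\mathbb E\|y^W-S\|^2\le\varepsilon/t.$$

Fix $X$ and the seeds. The possible strings $w$ are the leaves of a $Q$-ary decision tree, so Kraft's inequality gives $\sum_wQ^{-|w|}\le1$. Treat each $y^w$ as an expert with weight $Q^{-|w|}$, and present the entries of $S$ to the forecaster in the order $\pi$. Let $F_l(i)$ be its forecast for entry $i$ after seeing $l$ entries. Comparing with expert $W$ and taking expectations gives
$$\sum_{l=0}^k\mathbb E\big(F_l(\pi(l+1))-S_{\pi(l+1)}\big)^2\le\frac{(k+1)\varepsilon}t+\frac{tqM\ln Q}2.$$

Given $Z$, the seeds and $\pi(1),\dots,\pi(l)$, the indices $\pi(l+1)$ and $\pi(k+1)$ have the same law. So we may replace $\pi(l+1)$ by $\pi(k+1)$ in every term. By convexity, the averaged forecast $\frac1{k+1}\sum_{l=0}^kF_l(\pi(k+1))$ has MSE at most
$$\frac\varepsilon t+\frac{tqM\ln Q}{2(k+1)}.$$
This forecast uses only $X$, $\pi$, the first $k$ entries and independent seeds. The conditional mean does at least as well. Letting $q\downarrow p_{\rm ad}(\varepsilon)$ proves the lemma. ∎

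**Part (a).** The case $p=1$ is trivial, so let $p<1$. The error of (2) in row $i$ is $(\Omega_i/p-1)(S_i-\hat Y_i)$, and the two factors are independent. The excess therefore equals
$$\frac{1-p}p\,\mathbb E\,m_B=\frac1p\,\mathbb E\,\rho_{B'},\qquad B\sim\text{Bin}(M-1,p),\quad B'\sim\text{Bin}(M,p).\tag{4}$$
Both $\mathbb E\frac1{B+1}$ and $\mathbb E\frac1{B'+1}$ are at most $1/(Mp)$. Apply Lemma B.1 with $t=\lceil2(1-p)/p\rceil\le2/p$. The excess is at most
$$\varepsilon\Big(\frac{1-p}{pt}+\frac{t\gamma}{2p^2}\Big)\le\varepsilon\Big(\frac12+\frac\gamma{p^3}\Big)\le\varepsilon.$$

**Part (b).** The fraction is $\frac1M\sum_kw_k\le\frac p4\int_0^1x^{-3/4}\,dx=p$. The error is
$$\hat S-S=\sum_{k=1}^M\Big(\frac{\mathbf 1\{K\ge k\}}{w_k}-1\Big)(\mu_k-\mu_{k-1}).$$
The increments $\mu_k-\mu_{k-1}$ are orthogonal and independent of $K$. Setting $w_0=1$ and summing by parts, the excess is
$$\sum_{k=1}^M\Big(\frac1{w_k}-1\Big)(\rho_{k-1}-\rho_k)=\sum_{k=1}^M\Big(\frac1{w_k}-\frac1{w_{k-1}}\Big)\rho_{k-1}.$$

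If $\gamma=0$, Lemma B.1 shows that this is zero. Otherwise apply the lemma with $t=\lceil\sqrt{2k/(\gamma M)}\rceil$ to get
$$\rho_{k-1}\le\varepsilon\,\phi(k/M),\qquad\phi(x)=\sqrt{2\gamma/x}+\gamma/(2x).$$
We have $1/w_k=f(k/M)$ for $f(x)=\max\{1,4x^{3/4}/p\}$. The derivative of $f$ is $3x^{-1/4}/p$ above $x_0=(p/4)^{4/3}$ and zero below it. Since $\phi$ is decreasing, the excess is at most
$$\frac{3\varepsilon}p\int_{x_0}^1\phi(x)\,x^{-1/4}\,dx\le\varepsilon\Big(\frac{12\sqrt{2\gamma}}p+\frac{6\cdot4^{1/3}\gamma}{p^{4/3}}\Big)\le\varepsilon\Big(\frac{17}{18}+\frac{10}{324}\Big)<\varepsilon.$$
The second inequality uses $p\ge18\sqrt\gamma$ and $p^{4/3}\ge p^2$.

**Part (c).** Take an exchangeable rule with fraction at most $q$, where $q>0$, and excess at most $\varepsilon$. Run it $t$ times and let $U$ be the union of the masks. Then $U$ is exchangeable and independent of $Z$, and $\mathbb E|U|\le tqM$. The average output has squared error at most $\varepsilon/t$, so $\mathbb E\rho_{|U|}\le\varepsilon/t$.

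Fix $k$ and put $y=(k+1)/(2qM)$. If $y\ge1$, choose $t=\lfloor y\rfloor\ge y/2$. Markov's inequality gives $\Pr(|U|\le k)\ge1/2$, so $\rho_k\le2\varepsilon/t\le4\varepsilon/y$. If $y<1$, then $\rho_k\le1/4\le1/(4y)$. In both cases,
$$\rho_k\le\max\{8\varepsilon,1/2\}\,\frac{qM}{k+1}.$$
By (4), rule (2) has excess at most $\max\{8\varepsilon,1/2\}\,q/p^2$. Setting this equal to $\varepsilon$ and letting $q\downarrow p_{\rm sym}(\varepsilon)$ proves the claim.

In all three parts, if the required $p$ exceeds one, the stated bound on the optimal fraction is trivial. ∎

### B.4 Proofs of Proposition A.4 and Corollary A.5

**Proposition A.4.** Rule (2) is unbiased for any $\hat Y_i$ computed without $\Omega_i$. Rule (3) is unbiased for any sequence $\mu_k$ that does not depend on $K$ and ends at $\mu_M=S$. So every cross-fitted output is unbiased given its own column and the other half. All outputs are bounded by a constant depending on $M$ and $p$.

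A column is fully observed with probability $p^M$ or $p/4$, independently of its value. Hence the estimated conditional means converge on the finite support of $P$. Let $\delta_j$ be the cross-fitted output minus the ideal output on prompt $j$, with the same mask. Given the other half, the $\delta_j$ in one half are independent and have mean zero. By bounded convergence, $\mathbb E\|\delta_j\|^2\to0$.

It follows that $N^{-1/2}\sum_j\delta_j\to0$ in $L^2$ and $N^{-1}\sum_j\|\delta_j\|^2\to0$ in $L^1$. The central limit theorem and the law of large numbers for the ideal outputs now give the remaining claims. ∎

**Corollary A.5.** Query one more target $I$, chosen uniformly and independently, and output $\hat S_i-\hat S_I+S_I$ in row $i$. This is a rule with error $e_i-e_I$, so its excess equals the original pairwise excess. Thus $p_{\rm ad}(\varepsilon)\le q+1/M$. Apply Theorem A.3 and the inequality $M^{-2}\sum_{i,j}(e_i-e_j)^2\le2\|e\|^2$. ∎

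### B.5 Proof of Theorem A.6

Here and in Section B.6, $X$ is a fair bit and $S_i=X\oplus D_i$, where the binary *deviation* vector $D$ is independent of $X$. Every model then has accuracy $1/2$. Since $S_i=X+(1-2X)D_i$, estimating $S$ is equivalent to estimating $D$, with the same fraction and excess. We therefore work with $D$ and regard $X$ as part of the seed. Let $O$ denote the seed together with all answers.

**Lemma B.2.** *Consider a rule with excess at most $1/4$ and a set $\mathcal I$ of rows.*

*(i) For $i\in\mathcal I$, let $h_i$ be a mean-zero function of the variables that generate $D$, with $\operatorname{Cov}(h_i,D_i)=\beta>0$. Then*
$$\sum_{i\in\mathcal I}\mathbb E\big(\mathbb E[h_i\mid O]\big)^2\ge2\beta^2|\mathcal I|^2/M.$$

*(ii) Suppose $D_i=\mathbf 1_{E_i}\xi_i$ for $i\in\mathcal I$, where $\Pr(E_i)=\eta>0$. Suppose each $\xi_i$ is a bit of variance $w>0$ that is independent of $E_i$ and the other rows jointly. Then*
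$$\sum_{i\in\mathcal I}\Pr(E_i\text{ holds and }i\text{ is queried})\ge2w\eta^2|\mathcal I|^2/M.$$

*Proof.* Write $J_i=\mathbb E(\mathbb E[h_i\mid O])^2$. Unbiasedness gives
$$\beta=\operatorname{Cov}(h_i,\hat D_i)=\operatorname{Cov}(\mathbb E[h_i\mid O],\hat D_i),$$
so $\operatorname{Var}\hat D_i\ge\beta^2/J_i$. On the other hand, $\sum_i\operatorname{Var}\hat D_i\le\sum_i\operatorname{Var}D_i+M/4\le M/2$. Part (i) follows from $\sum_{\mathcal I}1/J_i\ge|\mathcal I|^2/\sum_{\mathcal I}J_i$.

For (ii), take $h_i=\mathbf 1_{E_i}(\xi_i-\mathbb E\xi_i)$, so that $\beta=w\eta$. Whether row $i$ is queried is determined by the seed and the other rows. Given $O$, the other rows and $\mathbf 1_{E_i}$, the conditional mean of $h_i$ is $h_i\mathbf 1\{i\text{ is queried}\}$. By Jensen's inequality, $J_i\le w\Pr(E_i\text{ holds and }i\text{ is queried})$. Now apply (i). ∎

**Construction.** Let $M=4m$. Form four independent groups of $m$ rows, and set unused rows to zero.

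1. *Shared bit.* Let $\lceil am\rceil$ rows equal one fair bit.
2. *Cliques.* Let $n=\lceil4/b\rceil\le5/b$. Take disjoint complete graphs on $n$ vertices, with between $bm/2$ and $bm$ edges in total. Give the vertices independent fair bits. Each edge is a row, equal to the parity of its endpoints' bits.
3. *Unreliable family.* Let $\Lambda$ be the power of two in $[1/c,2/c)$. Use $\log_2\Lambda$ rows to display a uniform address. Form $\Lambda$ families of equal size, with at least $m/2$ rows in total. The addressed family holds independent fair bits and the others are zero. Each family has at most $cm$ rows.
4. *Rare flips.* All $m$ rows are independent Bernoulli$(d/2)$ variables.

These choices are possible for large $m$. Asymptotic notation below refers to $m\to\infty$.

**Paired sampling.** The sums $\sum_i\mathbb ED_i$ over the four groups are at most $am/2$, $bm/2$, $cm/2$ and $dm/2$, up to $O(1)$ terms. Hence $v\le a$ for large $m$. Group 1 gives $v\ge a/16$. Since also $v\le1/4$, Proposition A.1 gives $a/8\le p_{\rm pair}\le4a$.

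**Lower bound for IID sampling.** If $p>1/(2n)$, then $p>b/10$. Otherwise let $\mathcal I$ be the edge rows and take $h_i=2D_i-1$, so that $\beta=1/2$.

Suppose the endpoints of edge $i$ are not joined by a path of observed edges. Flipping all vertex bits in the component of one endpoint preserves $O$ and negates $h_i$, so $\mathbb E[h_i\mid O]=0$. A union bound over paths shows that the endpoints are joined with probability at most $\sum_{l\ge1}n^{l-1}p^l\le2p$. Lemma B.2(i) gives $2p|\mathcal I|\ge|\mathcal I|^2/(2M)$. Since $|\mathcal I|\ge bM/8$, we conclude that $p_{\rm iid}\ge b/32$.

**Lower bound for one round.** Apply Lemma B.2(ii) to the family rows, with $E_i$ the event that the family of row $i$ is addressed. Here $w=1/4$, $\eta=1/\Lambda$ and $|\mathcal I|\ge M/8$. A one-round mask is independent of the address, so $pM/\Lambda\ge M/(128\Lambda^2)$. Thus $p_{\rm sym}\ge p_1\ge c/256$.

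**Lower bound for adaptive sampling.** Apply Lemma B.2(ii) to group 4, with $\eta=1$, $w\ge d/4$ and $|\mathcal I|=M/4$. This gives $p_{\rm ad}\ge d/32$.

**Upper bounds.** If $b>1/6$, then $b\ge c\ge d>1/216$, and reading everything suffices. Assume $b\le1/6$.

Suppose $D_i$ can be computed from the answers on an event of probability $q_i$ that depends only on the seed. Report $D_i/q_i$ on that event and zero otherwise. This estimate is unbiased, with squared error $(1/q_i-1)\mathbb ED_i$.

It suffices to arrange $q_i\to1$ in group 1, and $q_i\ge3b$, $3c$ and $3d$ in groups 2, 3 and 4 respectively. The total squared error is then at most $3\cdot m/6+o(m)\le M/4$.

- *IID.* Rate $3b$ meets all four requirements, because any one copy of the shared bit determines group 1. So $p_{\rm iid}\le3b$.

- *Exchangeable.* An IID mask of rate $3c$ handles groups 1, 3 and 4. With probability $6b$, add an independent IID mask of rate $4/n\le b$.

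  Under this second mask, let $\zeta$ be the probability that the endpoints of a given edge are not joined by other observed edges. The expected number of bridges among the observed edges of one clique is $\binom n2\frac4n\zeta$. A graph on $n$ vertices has at most $n-1$ bridges, so $\zeta\le1/2$. Any observed path between the endpoints determines the edge's parity, so $q_i\ge3b$. Thus $p_1\le p_{\rm sym}\le3c+6b^2\le9c$.

- *Adaptive.* Read one copy of the shared bit. With probability $3b$, read a spanning tree of every clique, which is a $2/n\le b/2$ share of the edges. With probability $3c$, read the address and then the addressed family. With probability $3d$, read group 4. The expected number of queries is at most
$$\big(\tfrac32b^3+3c^2+3d\big)m+O(1)\le8dm.$$
So $p_{\rm ad}\le2d$. ∎

### B.6 Proof of Theorem A.7

**Construction.** Arrange the rows in $\Lambda$ levels. Each level has $\Lambda$ cells, indexed by $\{0,1\}^H$. Each cell has $H$ pointer rows and one payload row. Draw independent uniform $A_1,\dots,A_{\Lambda+1}\in\{0,1\}^H$. In level $k$, cell $A_k$ is *active*: its pointer rows display $A_{k+1}$, and its payload is an independent fair bit. All other cells are zero. Every row has mean $1/(2\Lambda)$.

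**Adaptive upper bound.** With probability $2/\Lambda$, read all of level 1, which reveals $A_2$, and then follow the pointers. This determines $D$ from at most $2\Lambda$ of the $\Lambda^2$ cells. Inverse probability weighting as in Section B.5 gives excess at most $1/4$ and fraction at most $4/\Lambda^2$.

**Lower bound.** Take an $R$-round rule with fraction $p$ and excess at most $1/4$. Call a cell *probed* if any of its rows is queried. Call a level *hit* if its active cell is probed. Lemma B.2(ii), applied to the $\Lambda^2$ payload rows with $w=1/4$ and $\eta=1/\Lambda$, gives
$$\mathbb E[\#\text{hit levels}]\ge\Lambda^2/(2M).\tag{5}$$

To bound the left side from above, enlarge the history so that a probe reveals whether the cell is active, together with all its contents. Call a hit level $k$ *lucky* if $k=1$, or if level $k-1$ was not hit before the round in which level $k$ is first hit.

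Suppose that at the start of a round neither level $k$ nor its predecessor, if it has one, has been hit. Given the enlarged history, $A_k$ is then uniform on the unprobed cells of level $k$. If at most $\Lambda/2$ cells of this level have been probed, each new probe in it succeeds with probability at most $2/\Lambda$. The expected number of probed cells is at most $pM$, so such probes create at most $2pM/\Lambda$ lucky levels in expectation.

Every other lucky level has more than $\Lambda/2$ probed cells. The expected number of such levels is also at most $2pM/\Lambda$.

If a hit level is not lucky, its predecessor was hit in an earlier round. Tracing back at most $R-1$ steps therefore reaches a lucky level. Hence
$$\mathbb E[\#\text{hit levels}]\le R\cdot\mathbb E[\#\text{lucky levels}]\le4RpM/\Lambda.$$
Combining this with (5) gives
$$p\ge\frac{\Lambda^3}{8RM^2}=\frac1{8R\Lambda(H+1)^2}.$$

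Taking $R=M$ shows that $p_{\rm ad}>0$. Finally, $p_{\rm ad}\le4/\Lambda^2$ implies both $1/\Lambda\ge\sqrt{p_{\rm ad}}/2$ and $\log_2(1/p_{\rm ad})\ge2H-2\ge H+1$. These give the second inequality of the theorem. ∎

### B.7 Proof of Proposition A.8

Take $X$ constant and $M=\ell+1$. Let the first $\ell$ scores be independent fair bits. Let the last score encode all of them as an element of $\{0,1/(Q-1),\dots,1\}$. One query determines the column, so $p_{\rm ad}\le1/(\ell+1)$.

The proof of Lemma B.2(i) applies to any scores in $[0,1]$, with $D=S$. Apply it to the first $\ell\ge M/2$ rows, with $h_i=2S_i-1$ and $\beta=1/2$. Under an exchangeable mask of fraction $p$, we have $\mathbb E[h_i\mid O]=0$ unless row $i$ or the last row is observed. That event has probability at most $2p$. Hence $2p\ell\ge\ell^2/(2M)$, and so $p\ge1/8$. ∎
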